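# A constant-factor approximation in quasi-polynomial time for minimum-latency car-sharing with single-stop requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider car-sharing with $n$ identical cars at arbitrary locations of a metric space. Each request consists of a single stop, each car may serve at most $a$ requests, and all requests must be served with minimum total latency. Luo and Spieksma gave an $a$-approximation for this problem. We show that the ratio need not grow with the capacity: a randomized algorithm achieves an absolute constant in time $n^{O(\log a)}$ times a polynomial, without exceeding any capacity and without extra cars. A constant ratio can also be achieved in time $2^{O(a^4)}$ times a polynomial. In polynomial time, for arbitrary $a$, we obtain the ratio $O((\log\log a)^2)$. All three results follow from one polynomial-time reduction, with constant loss, to the problem of finding shallow trees of bounded degree.

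## 1 Introduction

We study the following problem. Car $k$ starts at location $d_k$, and request $i$ asks for a visit to location $s_i$. Travel times are symmetric, satisfy the triangle inequality, and are the same for all cars. There are $n$ cars and at most $an$ requests. Each request must be assigned to a car, and no car may receive more than $a$ requests. The *latency* of a request is the time at which its car reaches it, and the sum of the latencies is to be minimized.

With exactly $an$ requests, this is the problem $\mathrm{CS}_{lat,s=t}$ of Luo and Spieksma [10] with capacity $a$. We keep this name when there are spare seats.

**Motivation.** The problem models deliveries by a fixed fleet in which every vehicle makes one trip. It also models shared rides with arbitrary destinations when waiting time is measured until pick-up [10]. In both settings the capacity can be large.

Hard capacities interact with latency in an unusual way. Take a star with $a$ legs of unit length. Put one car and $a+1$ requests at each leaf, and one more car at the centre. If the central car collects the $a$ excess requests, their total latency is $a^2$.

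It is much better to arrange the cars in a binary tree. Every car takes over requests from the locations of its children, and leaves requests at its own location to its parent. The total latency drops to $O(a\log a)$. A good algorithm must therefore use cars as *relays*, and must decide which cars relay for which.

**Related work.** Bei and Zhang [4] introduced car-sharing with two requests per car and the travel time objective. Luo and Spieksma [10] added the latency objective. They obtain the ratio $3/2$ for single-stop requests with $a=2$, and the ratio $a$ for general $a$, even with distinct pick-up and drop-off locations. We know of no better published ratio for $\mathrm{CS}_{lat,s=t}$ with general $a$.

Without capacities, constant ratios for latency are known for one car [5] and for many cars with arbitrary depots [11]. With capacities, Zhao and Xiao [12] recently obtained a constant ratio for total travel time with single-stop requests and a fixed fleet. Luo et al. [9] treat total travel time with pick-ups and drop-offs.

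Our relay trees are related to the freeze-tag problem [2] and to bounded-degree trees of small diameter, for which Könemann et al. [7] give an $O(\sqrt{\log n})$-approximation. We also use several known techniques: doubling [5], assignments supported on forests [8], sampling from a linear program over paths [3], and colour coding [1].

**Our results.** Below, "poly" denotes a polynomial in the input size whose degree does not depend on $a$. Ratios and running times hold in expectation.

**Theorem 1.** *$\mathrm{CS}_{lat,s=t}$ with identical cars of capacity $a$ has randomized algorithms with*

1. *ratio $O(1)$ and running time $n^{O(\log a)}\cdot\mathrm{poly}$;*
2. *ratio $O(1)$ and running time $2^{O(a^4)}\cdot\mathrm{poly}$;*
3. *ratio $O(1+(\log\log a)^2)$ and polynomial running time.*

| Algorithm | Ratio | Running time |
|---|---|---|
| Transportation algorithm [10] | $a$ | poly |
| Theorem 1(1) | $O(1)$ | $n^{O(\log a)}\cdot$ poly |
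| Theorem 1(2) | $O(1)$ | $2^{O(a^4)}\cdot$ poly |
| Theorem 1(3) | $O(1+(\log\log a)^2)$ | poly |

*Table 1: Ratios for $\mathrm{CS}_{lat,s=t}$ with capacity $a$.*

The proof has three ingredients.

- We reduce the problem to a minimum-cost flow problem in which only three arcs may enter each car.
- A linear program can disguise many small shipments as fractions of a few large ones. We show how to fix the shipment sizes in advance, so that this error is affordable and a near-optimal solution survives.
- We merge shipments in precomputed trees of doubly exponentially growing sizes. Overloading such a tree by a polynomial in its size costs only a constant factor.

## 2 Preliminaries

**Notation.** Let $D$ be the set of cars and $R$ the set of requests, where $2\le a\le |R|\le an$. Let $w$ denote the integer travel times, and write $w(k,j)$ for $w(d_k,d_j)$. Let OPT be the minimum total latency.

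Logarithms have base 2, and $\log^+x=\max\{0,\log x\}$. A *scale* is one of the numbers $1,2,4,\dots$. All hidden constants are absolute.

The case $\mathrm{OPT}=0$ is a matching problem. Otherwise, replace the distance $w$ between any two distinct cars or requests by $|R|^2w+1$. This loses a factor of at most 2, so we assume that all these distances are at least 1.

We use two published polynomial-time algorithms.

- Without capacities, total latency with arbitrary depots can be approximated within 8.497 [11].
- Given a starting point and a length bound, one can find a path within the bound that visits at least a quarter of the largest possible number of points of a given set [6].

**Flows.** A *network* is a directed multigraph on $D$. Each arc $e$ has a *nominal length* $\mathrm{len}(e)\ge w(e)$, which equals $w(e)$ unless stated otherwise. Loops are ignored. The cost of a flow $f$ is $\sum_e f(e)w(e)$. A flow is *sparse* if at most three arcs with positive flow enter each car.

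The *toll* of an arc $e$ is the total nominal length of the arcs that have the same head as $e$ and nominal length at most $\mathrm{len}(e)$. A network is *thin* if, for every $r$, only $O(1)$ arcs of nominal length in $[r,2r)$ enter each car. In a thin network, $\mathrm{toll}(e)=O(\mathrm{len}(e))$.

**Lemma 2.** *From a flow $f$ in a network, one can compute a sparse flow with the same net outflows and cost at most $2\sum_e f(e)\,\mathrm{toll}(e)$.*

*Proof.* Cancel undirected cycles in the support without increasing the total toll, and root the resulting forest. For each car $v$, let $c_1,\dots,c_r$ be the children that send flow to $v$, in order of increasing nominal length. Reroute their flow along $c_r\to\dots\to c_1\to v$. By the triangle inequality, the flow from $c_j$ travels at most twice its former toll. A car now receives flow only from its parent, one child and one sibling. ∎

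**Transports.** A *transport* is a nonnegative weighting $y$ of the edges of a bipartite multigraph between *suppliers* and *receivers*. To *reduce* it with respect to given edge prices, we cancel cycles until the support is a forest, and then root the forest. This preserves the total at every node, and increases neither the support nor the total price.

After reduction, every receiver has at most one parent supplier, and every supplier is a child of at most one receiver.

Rank the children of a receiver by decreasing amount. If the receiver's total is $F$, a child with amount $y$ has rank $r\le F/y$. Hence, for all $\theta,\theta'>0$,

$$y\log r\le y\log^+(F/\theta)+y\log(\theta/\theta')+\theta'.\tag{1}$$

**Hubs.** A *hub* $C$ is a rooted tree on a subset of $D$, with arcs directed towards the root and at most six children per vertex. Its size $|C|$ is its number of vertices. Its depth $\mathrm{dep}(C)$ is the greatest length of a path to the root. We often use the following fact.

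> **Cutting.** A hub of size at least $N$ can be partitioned into subtrees of sizes between $N$ and $7N$.

To see this, repeatedly remove a lowest subtree of size at least $N$, and add the remainder to the last subtree removed.

Fix a sufficiently large absolute constant $c$. A *$(K,\rho)$-packing* is a family of disjoint hubs of sizes between $K$ and $K^c$ with the following property. Every hub of size at least $K^c$ and depth at most $\lambda$ meets a member of depth at most $\rho\lambda$.

**Lemma 3.** *For $K\ge16$, a $(K,\rho)$-packing can be computed*

1. *with $\rho=2$, in expected time $n^{O(\log K)}\cdot\mathrm{poly}$;*
2. *with $\rho=1$, in time $2^{O(K)}\cdot\mathrm{poly}$;*
3. *with $\rho=O((\log\log K)^2)$, in polynomial time.*

The proof is in Appendix A. The next lemma shows how hubs merge shipments. The *size class* of a hub $C$ is $\lfloor\log|C|\rfloor$.

**Lemma 4.** *Consider a receiver in a reduced transport whose suppliers are hubs, each holding its amount at its root. Number the children $1,2,\dots$ within each size class. One can add arcs that bring all amounts to the root of one supplier, such that:*

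- *at most three new arcs enter each vertex of each child, and none enters the parent;*
- *the amount of a child $C$ with number $r$ traverses $O(1+\log r/\log(2|C|))$ new arcs and hubs;*
- *the amount of the parent traverses at most one new arc and one hub.*

*Proof.* If there are no children, nothing is needed. Otherwise, arrange the children of size class $z$ in a $2^{z+1}$-ary heap, in order of their numbers. The root of each hub sends an arc to a vertex of the hub above it. This needs at most two entering arcs per vertex.

Let $z^*$ be the largest size class. Its top hub has at least $z^*+1$ vertices. The parent and the top hubs of the other classes each send one arc to a different one of these vertices. ∎

**Paper outline.** Section 3 presents the algorithms, Section 4 proves the ratios, and Section 5 concludes.

## 3 Algorithms

The home assignment algorithm assigns requests without regard to capacities. The relay algorithm then restores feasibility.

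### 3.1 The home assignment algorithm

> **Algorithm 1 (home assignment)**
>
> 1. Run the algorithm of [11], ignoring capacities. Let $\sigma_0(i)$ be the car of request $i$, and let $\ell_i$ be its latency rounded up to a scale. Put $R_\ell=\{i:\ell_i=\ell\}$.
> 2. For each scale $\ell$, repeat the following while $R_\ell$ has unassigned requests.
>    - Using [6] from every starting point, find a set $W$ of unassigned requests of $R_\ell$ on a path of length at most $\ell$, with at least a quarter of the largest possible size.
>    - Pick $i\in W$ and let $k=\sigma_0(i)$. Form a *lot* from $W$ and all unassigned $j\in R_\ell$ with $\sigma_0(j)=k$. Assign the lot to $k$.
> 3. Output the resulting assignment $\sigma$.

A car receives at most one lot per scale. A lot of scale $\ell$ lies within distance $2\ell$ of its car, and can be visited in a round trip of length $O(\ell)$.

The *home path* of a car visits its lots in order of increasing scale. It reaches request $i$ at a time $\eta_i=O(\ell_i)$, so $\sum_i\eta_i=O(\mathrm{OPT})$.

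Put $b_k=|\sigma^{-1}(k)|-a$. Car $k$ is a *source* if $b_k>0$ and a *sink* if $b_k<0$. A flow is *balancing* if its net outflow lies in $[b_k,0]$ at every sink and equals $b_k$ at every other car. Let $B^*$ be the minimum cost of a sparse balancing flow.

By flow integrality, any balancing flow can be made integral on the same support at no extra cost. The next two lemmas show that it suffices to approximate $B^*$.

**Lemma 5.** *From a sparse balancing flow of cost $B$, one can compute a feasible solution of total latency $O(B+\sum_i\eta_i)$.*

*Proof.* Assume that the flow $f$ is integral. Add dummy requests at the depots so that, at each car, the number of home requests minus the net outflow is exactly $a$.

Put $u=\lceil a/3\rceil$ and $g=f\bmod u$, arc by arc. Fewer than $a$ units of $g$ enter each car. Car $j$ *orders* $g(k,j)$ requests at each in-neighbour $k$, and orders the rest of its $a$ requests at $j$ itself.

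The total ordered at $k$ equals the number of its home requests minus the net outflow of $f-g$. Decompose $f-g$ into cycles and into paths of value $u$ from net exporters to net importers. For each path, move a block of $u$ home requests from its start to its end. Every depot now holds exactly the number of requests ordered there.

At each depot, list the remaining home requests and then the imported blocks. Fill the orders with consecutive intervals of this list. An order meets at most four blocks, and a car places at most four orders. So each car receives requests from at most 20 homes. The distances between the homes of the requests and their new cars sum to at most $B$.

For each of its homes $k$, car $j$ considers the walk that goes to $d_k$ and then follows the home path of $k$. In phase $r=0,1,\dots$, it traverses the prefix of length $2^r$ of each of these walks and returns. It thus reaches request $i$ by time $O(w(j,\sigma(i))+\eta_i)$. ∎

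**Lemma 6.** *$B^*=O(\mathrm{OPT})$.*

*Proof.* Fix an optimal solution, with latencies $q_i$. A *dyadic interval* has the form $[j\ell,(j+1)\ell)$, for a scale $\ell$ and an integer $j\ge0$. For a dyadic interval $I$, the *segment* $(k,I)$ consists of the requests $i$ that $k$ serves in the optimal solution and that satisfy $\ell_i=|I|$ and $q_i\in I$.

*A transport to the segments.* Fix $\ell$. Consider the transport from lots to segments that counts their common requests. Give the edge between a lot of size $\theta$ and a segment of size $F$ the price $\log^+(F/\theta)$.

A segment lies on a path of length at most $\ell$. So its $j$-th last request to be assigned by Algorithm 1 belongs to a lot of size at least $j/4$. The total price at the segment is therefore at most $\sum_{j\le F}\log(4F/j)\le4F$.

Reduce the transport. Number the suppliers of each segment, starting with the parent and continuing by rank. The number $r$ of a child is at most twice its rank. Each lot is a child at most once, so (1) with $\theta'=\theta$ gives $\sum y\log r\le6|R_\ell|$.

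Now give the edge with number $r$ at segment $(k,I)$ the new price

$$\pi=\sup I+|I|\log r.$$

Summing over all scales, $\sum y\pi\le\sum_i(q_i+7\ell_i)=O(\mathrm{OPT})$.

*A transport to the cars.* Identify all lots of the same car. Separately, identify all segments of the same car. Reduce this transport with respect to $\pi$. Each surviving edge keeps its pair $(I,r)$. Its supplier lies within $2|I|$ of a point that its receiver visits during $I$.

For each receiver $k$, build the following arcs.

- The parent sends an arc directly to $k$. Its length is $O(\pi)$.
- The children with interval $I$ form a binary heap in order of their numbers. Its arcs have nominal length $5|I|$.
- Each dyadic interval $J$ that contains the interval of some child gets a representative. This is $k$ if $0\in J$, and any such child otherwise. The representative receives arcs of nominal length $5|J|$ from the top of the heap of $J$ and from the representatives of the halves of $J$, where these exist.

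A car is a child of at most one receiver, and as a child it represents at most one interval of each length. Hence the network is thin.

A child reaches $k$ by climbing its heap and then the intervals containing $I$, until one of them contains 0. That interval has length at most $2\sup I$, so the path has nominal length $O(\pi)$.

Route the transport along these paths and apply Lemma 2. We obtain a sparse flow of cost $O(\mathrm{OPT})$ with net outflow at least $b_k$ at every car $k$. Discarding superfluous paths makes it balancing. ∎

### 3.2 The relay algorithm

**Local density.** An *$r$-component* is a component of the graph that joins cars at distance at most $r$. Let $\kappa_r(v)$ be the size of the $r$-component of $v$. For a scale $L$, define

$$N_L(v)=\text{the largest scale }N\text{ with }\kappa_{L/N^2}(v)\ge N .$$

The condition holds for $N=1$. If it holds for some $N$, it holds for all smaller scales.

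Take a rooted minimum spanning tree of $D$. At each vertex $v$, replace the edges to its children by a path that starts at $v$ and visits the children in order of increasing distance. The resulting tree $H_0$ has maximum degree three. Every $r$-component spans a subtree of $H_0$ whose edges have length at most $2r$. We use the edges of $H_0$ in both directions.

**Lemma 7.** *For each scale $L$, one can partition $H_0$ into rooted subtrees of depth $O(L)$, called $L$-clusters, such that the cluster of each car $v$ has size at least $N_L(v)$.*

*Proof.* Process the scales $N$ in decreasing order. Consider each $(L/N^2)$-component of size at least $N$, and remove from its subtree the vertices that are already clustered.

Cut each remaining subtree of size at least $N$ into new clusters of sizes between $N$ and $7N$. Every other remaining subtree is adjacent, within the component, to an earlier cluster. Attach it to that cluster.

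Round $N$ contributes $O(L/N)$ to the depth of a cluster, and these contributions sum to $O(L)$. Car $v$ is clustered in round $N_L(v)$, so its cluster is large enough. ∎

**Shipment sizes.** Split each source $v$ into $b_v$ *units*. Compute a minimum-distance assignment $\varphi$ of units to sinks, in which sink $k$ takes at most $-b_k$ units. Let $v_u$ be the source of unit $u$, and put $\beta_u=w(v_u,\varphi(u))$. Then $\sum_u\beta_u\le B^*$.

Call $u$ *$L$-eligible* if

$$L\le512\,\beta_u\,N_L(v_u)^5.$$

Let $\theta_L(v)$ be the number of $L$-eligible units at $v$. The linear program will count $\theta_L(v)$ units sent from $v$ at scale $L$ as one shipment.

If $u$ is $L$-eligible, then $L/N_L(v_u)^{10}\le\min\{L,(512\beta_u)^2/L\}$. Summing over scales and units gives

$$\sum_L\sum_v \frac{L\,\theta_L(v)}{N_L(v)^{10}}=O(B^*).\tag{2}$$

**Routes.** Put $S_p=2^{2^p}$, and let $P\ge1$ be the least index with $S_P\ge a$. For $1\le p\le P$, compute a $(K_p,\rho)$-packing with $K_p=7S_p^2\le7a^4$, using a common $\rho\ge1$. Its members are the hubs of *order* $p$.

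Put $T_p=K_p^c$, and define

$$\nu_1=1,\qquad \nu_{p+1}=7pT_p\nu_p,\qquad U_p=\nu_{p+2}.$$

Then $\log U_p=O(2^p)$.

The *span* of two hubs is the sum of their depths and the distance between their roots. A single car counts as a hub of depth zero.

An *$L$-route* is a sequence $(C_1,\dots,C_p,k)$ with $0\le p\le P$, in which $C_j$ has order $j$ and $k$ is a sink. The spans of consecutive members, each rounded up to a multiple of $\rho L/P$, must sum to at most $20\rho L$.

**The linear program.** There is a variable $x_{vkL}\ge0$ for each source $v$, sink $k$ and scale $L$ with $w(v,k)\le L$ and $\theta_L(v)>0$. There is a variable $z_{QL}\ge0$ for each $L$-route $Q$. The program LP minimizes $\sum Lx_{vkL}$ subject to

$$\sum_{k,L}x_{vkL}=b_v\quad\text{for all }v,\qquad \sum_{v,L}x_{vkL}\le-b_k\quad\text{for all }k,\tag{3}$$

$$\Gamma_{kL}:=\sum_v\frac{x_{vkL}}{\theta_L(v)}=\sum_{Q\text{ ends at }k}z_{QL}\quad\text{for all }k,L,\tag{4}$$

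$$\sum_{Q\text{ uses }C}z_{QL}\le U_p\quad\text{for all }L,p\text{ and hubs }C\text{ of order }p,\tag{5}$$

$$\sum_{Q\text{ has }p\text{ hubs and ends at }k}z_{QL}\le U_p\quad\text{for all }k,L,p.\tag{6}$$

Routing along a Hamiltonian path shows that $B^*\le n|R|\max w$. By Lemma 8 below, scales up to $18n|R|\max w$ suffice.

The $L$-routes are paths in an acyclic network whose nodes record a hub and the rounded length used so far. Replacing $z$ by arc flows in this network makes LP of polynomial size.

> **Algorithm 2 (relay)**
>
> 1. Compute the shipment sizes and the packings, and solve LP.
> 2. For each $(k,L)$ with $\Gamma_{kL}>0$, create $\lceil\Gamma_{kL}\rceil$ *groups*. Each takes an equal share of every $x_{vkL}$.
> 3. Gather the amount of each group at one car (Lemma 10).
> 4. If $\Gamma_{kL}\le1$, give the group the route $(k)$. Otherwise, each group independently draws a route $Q$ ending at $k$ with probability $z_{QL}/\Gamma_{kL}$.
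> 5. Use these routes to forward the gathered amounts to the sinks (Lemma 11).
> 6. Add the two flows, apply Lemma 2, and output the solution given by Lemma 5.

## 4 Approximation results

### 4.1 The value of the linear program

Let $f^*$ be an integral sparse balancing flow of cost $B^*$. Let $H$ be the union of its support and $H_0$. At most six arcs of $H$ enter each car.

**Lemma 8.** *Every unit $u$ can be given a scale $L_u$ and a walk in $H$ of length at most $L_u$ from $v_u$ to a sink, such that:*

- *$u$ is $L_u$-eligible;*
- *at most $-b_k$ walks end at each sink $k$;*
- *$\sum_uL_u\le18B^*$.*

*Proof.* Decompose $f^*$ into unit paths, discarding cycles. Form a directed multigraph with an arc $k\to v$ for each path from $v$ to $k$, and an arc $v_u\to\varphi(u)$ for each unit $u$. This graph is balanced at the sources. Decompose it into simple cycles and simple paths, where each path leads from a sink with excess out-degree to a sink with excess in-degree.

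Each piece has the form
$$k_0\to v_1\to k_1\to\dots\to v_r\to k_r,$$
with distinct sources. Let $u_j$ be the unit of the arc $v_j\to k_j$. Initially give it the path of $f^*$ that corresponds to the arc $k_{j-1}\to v_j$.

*Resetting a unit.* Put $h_u=2\beta_u\kappa_{\beta_u}(v_u)$. The path in $H_0$ from $v_u$ to $\varphi(u)$ has length at most $h_u$. To *reset* $u$, give it this path and count its length as $h_u$.

The walk of another unit $u'$ of the same piece may end at $\varphi(u)$. In that case, extend it along $H_0$ to $v_u$ and then along the former walk of $u$. We call $u'$ the *successor* of $u$. It has not been reset, since the units of a piece have distinct images under $\varphi$.

A reset increases the total length by at most $2h_u$. The walks of a piece always end at distinct sinks of that piece. So the load of a sink never exceeds the larger of its loads under $f^*$ and $\varphi$.

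Let $L_u$ be the current length of the walk of $u$, rounded up to a scale. We check that a reset unit is $L_u$-eligible. Write $\kappa=\kappa_{\beta_u}(v_u)$. Every scale $N$ with $N^2\le\kappa$ satisfies $L_u/N^2\ge\beta_u$. Thus $N_{L_u}(v_u)^2>\kappa/4$, and $L_u<4\beta_u\kappa<16\beta_uN_{L_u}(v_u)^2$.

*Runs.* A *run* starts by resetting a unit $u$ that is not $L_u$-eligible. It continues with the successor for as long as there is one and it is ineligible at its new scale. Each walk replaced during a run contains the previous one. Let $W$ be the length of the last. We claim that

$$\sum_{u\text{ reset in the run}}h_u\le W/2.\tag{7}$$

Suppose that $u$ is reset while its scale is $L$, and put $N=N_L(v_u)$. Then $\beta_u<L/(512N^5)\le L/(2N)^2$. By the maximality of $N$, we have $\kappa_{\beta_u}(v_u)<2N$. Therefore $h_u<L/(128N^4)$.

The sources of the units reset at scale $L$ are distinct and lie on one walk of length at most $L$. This walk meets at most $4N^2$ of the $(L/(2N)^2)$-components. A vertex $v$ with $N_L(v)=N$ lies in such a component of size less than $2N$. So the walk contains at most $8N^3$ of these vertices.

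The resets at scale $L$ thus contribute at most $\sum_NL/(16N)\le L/8$. All scales in the run are below $2W$, which proves (7).

Let $W_0$ be the total length, before the run, of the walks of the units that it resets. Then $W\le W_0+\sum h_u$. By (7), $\sum h_u\le W_0$, so the run increases the total length by at most $2W_0$.

*The order of the runs.* In each piece, inspect $u_1,u_2,\dots$ in turn, and start a run at each ineligible unit. Only the last run of a cycle can wrap around. All other runs involve disjoint sets of original walks, so together they at most triple the total length. The last run at most triples it again. At the end all units are eligible, and rounding up to scales gives $\sum_uL_u\le18B^*$. ∎

**Lemma 9.** *The value of LP is at most $18B^*$.*

*Proof.* Let $x_{vkL}$ count the walks of Lemma 8 from $v$ to $k$ with scale $L$. Then (3) holds, and the objective is at most $18B^*$.

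Fix $L$, and give each walk of this scale from $v$ the weight $1/\theta_L(v)$. By eligibility, the total weight starting at any car is at most $1=\nu_1$. We assign an $L$-route to each walk and let $z$ record the weights, so that (4) holds.

The routes are built in stages $p=1,\dots,P$. Each unfinished walk has a current *position*, initially its start. We maintain the invariant that, before stage $p$, the weight positioned at any car is at most $\nu_p$.

*Stage $p$.* Let $Z_\lambda$ be the union of the hubs of order $p$ and depth at most $\rho\lambda$. By the packing property,

$$\text{every hub of depth at most }\lambda\text{ that avoids }Z_\lambda\text{ has size less than }T_p.\tag{8}$$

For each unfinished walk, let $\lambda$ be the least value in $\{2^{-p}L,2^{1-p}L,\dots,L\}$ such that $H$ contains a path of length at most $\lambda$ from its position to $Z_\lambda$. If there is no such value, put $\lambda=2L$.

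If $\lambda>2^{-p}L$ and the rest of the walk has length at most $\lambda/2$, finish its route with its sink. This covers the case $\lambda=2L$.

Otherwise, follow a fixed shortest-path forest of $H$ from the position to $Z_\lambda$, and append the hub reached to the route. If $\lambda=2^{-p}L$, keep the position. If $\lambda>2^{-p}L$, advance it to the first vertex more than $\lambda/2$ further along the walk.

*Loads of the hubs.* Restrict the forest towards $Z_\lambda$ to distance $\lambda$. Each vertex of $Z_\lambda$ has at most six branches, and (8) applies to each branch. Its tree therefore has at most $6T_p$ vertices. A hub has at most $T_p$ vertices, and there are $p+1$ values of $\lambda$. So the hub receives weight at most $6(p+1)T_p^2\nu_p\le U_p$. This is (5).

*Loads of positions and sinks.* Fix $\lambda>2^{-p}L$ and a car $v$. Consider the walks with this value of $\lambda$ that reach $v$ within length $\lambda/2$ of their position. By the minimality of $\lambda$, these portions avoid $Z_{\lambda/2}$. Their union contains a hub with root $v$ and depth at most $\lambda/2$ that spans all their positions. By (8), their total weight is at most $T_p\nu_p$.

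Apply this bound to the at most six in-neighbours of a car. The weight positioned at that car after the stage is at most $\nu_p+6pT_p\nu_p\le\nu_{p+1}$, which maintains the invariant.

Now apply the bound to a sink. The routes that finish there in stage $p$ have $p-1$ hubs, and their weight is at most $(p+1)T_p\nu_p\le U_{p-1}$. After stage $P$, finish all remaining routes. Their weight at a sink is at most $a\le U_P$. This proves (6).

*Lengths of the routes.* Let $\lambda_j$ be the value with which a walk chose its $j$-th hub. Either $\lambda_j=2^{-j}L$, or the walk advanced by more than $\lambda_j/2$. Hence $\sum_j\lambda_j\le3L$.

The $j$-th hub has depth at most $\rho\lambda_j$, and its root is within $2\rho\lambda_j$ of the position at that time. The spans thus sum to at most $L+6\rho\sum_j\lambda_j\le19\rho L$. Rounding adds at most $\rho L$. ∎

### 4.2 The cost of rounding

Let $F_g$ be the total amount of group $g$, and let $L_g$ be its scale. By Lemma 9, $\sum_gF_gL_g\le18B^*$.

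**Lemma 10.** *One can compute, for each group $g$, a car $c_g$ within distance $O(L_g)$ of its sink, together with a sparse flow of cost $O(B^*)$. The flow takes $b_v$ from each source $v$ and delivers $F_g$ to $c_g$ for every $g$.*

*Proof.* Fix $L$. Each source sends its amount of scale $L$ along $H_0$ to the root of its $L$-cluster. The shares of the groups define a transport $y$ from clusters to groups.

Put $\theta(C)=\sum_{v\in C}\theta_L(v)$, and give the edge $(C,g)$ the price $\log^+(F_g/\theta(C))$. By Step 2 of Algorithm 2, $\sum_Cy_{Cg}/\theta(C)\le1$. Since $\log^+t\le t$, the total price at $g$ is at most $F_g$.

Reduce the transport. Apply Lemma 4 to each group, numbering the children of each size class by decreasing amount. Let $c_g$ be the root at which the amounts arrive.

All suppliers of $g$ lie within $O(L)$ of its sink. So the new arcs can be given a nominal length that is a fixed multiple of $L$. The $L$-clusters are disjoint, and each is a child at most once. Thus at most three new arcs per scale enter a car, and the new arcs of all scales form a thin network together with $H_0$.

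A child $C$ with amount $y$ and rank $r$ pays toll $O(yL(1+\log r/\log(2|C|)))$. Inequality (1), with $\theta=\theta(C)$ and $\theta'=\theta(C)/|C|^{10}$, gives

$$\frac{y\log r}{\log(2|C|)}\le y\log^+\frac{F_g}{\theta(C)}+10y+\frac{\theta(C)}{|C|^{10}}.$$

The first two terms sum to $O(F_g)$ per group. The last occurs at most once per cluster. By Lemma 7, the total toll is

$$O\Big(\sum_gF_gL_g+\sum_L\sum_v\frac{L\,\theta_L(v)}{N_L(v)^{10}}\Big).$$

This is $O(B^*)$ by (2), and Lemma 2 completes the proof. ∎

**Lemma 11.** *One can compute a sparse flow of expected cost $O(\rho B^*)$ that takes $F_g$ from $c_g$ for every $g$, and delivers $\sum_{v,L}x_{vkL}$ to each sink $k$.*

*Proof.* Suppose that group $g$, of scale $L$, has route $(C_1,\dots,C_p,k)$. Put $C_0=\{c_g\}$ and $C_{p+1}=k$. We regard single cars as hubs of order 0.

The $j$-th *link* of $g$ leads from $C_j$ to $C_{j+1}$. Its scale $\lambda$ is the larger of its span and $2^{-j}\rho L$, rounded up to a scale. The scales of the links of $g$ then sum to $O(\rho L+p)$. To avoid the additive term, we allow link scales to be any integer power of two, including powers below 1. With this convention they sum to $O(\rho L)$.

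*Counting links.* For a hub or sink $t$, let $X(t,j,\lambda)$ count the groups whose $j$-th link has scale $\lambda$ and ends at $t$. Such a group satisfies $2^{-j}\rho L\le\lambda=O(\rho L)$, which leaves $O(j+1)$ values of $L$.

If $\Gamma_{kL}>1$, the expected number of groups that draw $Q$ is at most $2z_{QL}$. Otherwise there is at most one group for $(k,L)$, and its route is $(k)$. By (5), (6) and independence, the expectation of $X(t,j,\lambda)$ is $O((j+1)U_{j+1})$, even after conditioning on the route of one group.

Give each link the price
$$1+2^{-j}\log X(t,j,\lambda).$$
By Jensen's inequality, its expectation, conditioned on the route of its own group, is $O(1)$.

*Building the network.* For each $\lambda$, the links of scale $\lambda$, with amounts $F_g$, form a transport. Its suppliers are hubs, and its receivers are hubs and sinks. Reduce it with respect to these prices. The total amounts entering and leaving each hub do not change.

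Hubs of different orders may overlap, so we use only a small part of each. By cutting and then deleting leaves, a hub of order $j\ge1$ contains $S_j$ disjoint subtrees of size exactly $S_j$. Replace the hub by one of these subtrees, chosen uniformly and independently.

For each $\lambda$ and each receiver $t$, apply Lemma 4 to its suppliers. Add one more arc from the collecting root to the root of $t$. By the definition of span, all these arcs can be given nominal length $2\lambda$.

The children of order $j$ form one size class. There are at most $X(t,j,\lambda)$ of them, and they satisfy $\log(2|C|)\ge2^j$. Hence the amount on each edge travels a nominal length of $O(\lambda)$ times its price. The expected total nominal cost is $O(\rho\sum_gF_gL_g)=O(\rho B^*)$.

*Tolls.* Let $\chi(v)$ be the number of chosen subtrees that contain $v$. Each of them contributes at most six internal arcs into $v$, and $O(1)$ new arcs for each $\lambda$. The roles of $v$ as a hub of order 0 and as a sink add $O(1)$ arcs for each $\lambda$. So an arc $e$ into $v$ has toll $O((1+\chi(v))\,\mathrm{len}(e))$.

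The sequence of hubs that an amount passes through does not depend on which subtrees are chosen. Its path inside a hub depends only on the choice made for that hub. Hubs of the same order are disjoint. Conditioned on that one choice, therefore, $\mathbb E\chi(v)\le1+\sum_j1/S_j\le2$.

The expected total toll is thus $O(\rho B^*)$, and Lemma 2 applies. ∎

### 4.3 Proof of Theorem 1

The sum of the flows of Lemmas 10 and 11 is balancing, and at most six of its arcs enter each car. Lemma 2 turns it into a sparse balancing flow of expected cost $O(\rho B^*)$. By Lemmas 5 and 6, Algorithm 2 returns a feasible solution of expected total latency $O(\rho\cdot\mathrm{OPT})$.

Apart from computing the packings, every step takes polynomial time. Since $K_p\le7a^4$, the three parts of Lemma 3 give the three parts of the theorem. ∎

## 5 Conclusions

For identical cars and single-stop requests, total latency can be approximated within an absolute constant in quasi-polynomial time, whatever the capacity. The constant is large, and we have not tried to reduce it. We leave the following questions open.

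**Polynomial time.** We do not obtain a constant ratio in polynomial time when $a$ is unrestricted. By Section 4, it would suffice to compute $(K,O(1))$-packings in polynomial time. That problem involves neither requests nor capacities.

**Other fleets.** Lemma 5 uses the common capacity, and the relay constructions use the common speed. Different capacities, different speeds, and fleets too small to serve all requests are not covered.

**Drop-off latency.** Our results carry over to rides with arbitrary destinations when latency is measured at pick-up. They do not cover latency measured at drop-off.

## A Proof of Lemma 3

### A.1 Quasi-polynomial time

Let $V\subseteq D$ and a scale $\lambda$ be given. We describe a procedure that either finds a hub in $V$ of size $K$ and depth at most $\lambda$, or certifies that $V$ contains no hub of size at least $K^{16}$ and depth at most $\lambda$. Calling it repeatedly on the unused cars, for $\lambda=1,2,4,\dots$, gives a $(K,2)$-packing.

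*A distribution on sequences.* Put $h=\lceil\log(8K)\rceil$, so that $231^h\le K^{16}$. A hub of size at least $231^h$ can be cut into at least 33 subtrees of size at least $231^{h-1}$. Choose 32 of them that avoid the root, and recurse in each.

This gives a complete 32-ary tree of height $h$ on distinct cars. Each child is a descendant of its parent in the hub. So if the hub has depth at most $\lambda$, every root-to-leaf sequence has length at most $\lambda$.

A uniformly random root-to-leaf sequence $(X_0,\dots,X_h)$ satisfies

$$\Pr[X_j=v\mid X_0,\dots,X_i]\le32^{\,i-j}\qquad\text{for all }v\text{ and }i<j.\tag{9}$$

After multiplication by the probability of the prefix, these constraints are linear. So a linear program of size $n^{O(h)}$ decides whether some distribution on sequences in $V$ of length at most $\lambda$ satisfies (9). If none does, we have the certificate.

*Sampling.* Otherwise, label a complete 4-ary tree of height $h$ with cars. Draw the label of the root as $X_0$. Draw each other label independently from the conditional distribution given the labels of its ancestors. Call a node *dirty* if its label also occurs at another node of the same or an earlier level, and *clean* otherwise.

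By (9), a node shares its label with another node of its level with probability at most $\sum_{t\ge1}(4/32)^t=1/7$. Among the remaining nodes of level $j$, fewer than $4^j/3$ repeat an earlier label, because there are fewer than $4^j/3$ earlier nodes. The expected fraction of dirty nodes in each level is therefore below $1/2$.

At each dirty internal node, keep only one random child. A leaf with $t$ dirty proper ancestors survives with probability $4^{-t}$. By convexity, the expected number of surviving leaves is at least $4^h4^{-h/2}=2^h$. So, with probability at least $2^{-h-1}$, at least $2^{h-1}\ge4K$ leaves survive. Repeat until this happens.

The surviving tree then has at least $K$ clean internal nodes, and their labels are distinct. The root is clean. Join every other clean internal node to its nearest clean ancestor, and delete leaves until $K$ vertices remain. This hub has at most four children per vertex and depth at most $\lambda$. ∎

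### A.2 Colour coding

Colour the cars with $K$ colours. A minimum-depth hub that uses each colour exactly once can be found by dynamic programming over its root, its set of colours and the number of children of its root. This takes time $2^{O(K)}\cdot\mathrm{poly}$.

By [1], one can construct $2^{O(K)}\log n$ colourings such that every set of $K$ cars receives distinct colours in one of them. So we can find a minimum-depth hub of size $K$. Repeatedly removing such a hub gives a $(K,1)$-packing. ∎

### A.3 Polynomial time

We first record a consequence of cutting.

**Claim.** *A hub of size at least $(14M)^{t+1}$ and depth at most $\lambda$ contains families $\mathcal G_1,\dots,\mathcal G_t$ with the following property. Family $\mathcal G_j$ consists of at least $(14M)^j$ disjoint hubs of size at least $M$ and depth at most $\mu_j$, where $\sum_j\mu_j\le\lambda$.*

To prove this, cut the hub into at least $2(14M)^t$ subtrees of size at least $M$. Let $\mu_t$ be their median depth, and let $\mathcal G_t$ be the shallower half. The paths from the roots of the deeper half to the root form a hub of size at least $(14M)^t$ and depth at most $\lambda-\mu_t$. The claim follows by induction.

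A *$(g,e,\rho)$-family*, with $e\ge g$, consists of disjoint complete binary trees with $g$ levels. Each tree has a numerical label, and two conditions hold.

- A tree with label $\lambda$ has depth at most $\rho\lambda$, and any two of its cars are within distance $4\lambda$.
- Every hub of size at least $2^e$ and depth at most $\lambda$ meets a tree with label at most $\lambda$.

The single cars, with label 0, form a $(1,1,0)$-family.

*One step.* From a $(g,e,\rho)$-family and an integer $t$, we construct a $(tg,\,(t+4)(e+4),\,\rho+4t)$-family.

A *stack* consists of $t$ tiers of old trees. Tier $j$ has $2^{g(j-1)}$ trees, and for $j>1$ two of their roots are attached to each leaf of the preceding tier.

For every ball centred at a car, form a candidate stack from the unused old trees that meet the ball, if there are enough of them. Fill the tiers from the top, in order of increasing label. The label of the candidate is the maximum of:

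- the radius of the ball;
- four times the largest label used;
- the sum, over the tiers, of the largest label in the tier.

Repeatedly accept a candidate of minimum label, and recompute the candidates. In a stack with label $\lambda$, any two cars are within distance $4\lambda$, and the depth is at most $(\rho+4t)\lambda$.

For the second condition, take a hub of size at least $2^{(t+4)(e+4)}$ and depth at most $\lambda$. Apply the claim with $M=2^e$ to get $t+3$ families. At most three of them have $\mu_j>\lambda/4$. Keep $t$ others and renumber them in order.

An old tree has fewer than $M$ vertices. So the members of the $j$-th family meet at least $2M^{j-1}$ old trees with label at most $\mu_j$. This is enough to fill the first $j$ tiers.

Consider the first moment at which no candidate has label at most $\lambda$. If the hub met no accepted stack, all these old trees would be unused. A ball around the root of the hub would then give a candidate with label at most $\lambda$, a contradiction.

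*Iteration.* Apply the step with $t=\lceil i\log^2i\rceil$ for $i=2,3,\dots$, until $g\ge\log(K+1)$. In the last step use the smallest $t$ that suffices, so that $g=O(\log K)$.

Each step multiplies $e/g$ by $(1+4/t)(1+4/e)$. The product of these factors is bounded, so $e=O(\log K)$. The number $I$ of steps satisfies $I\log I=O(\log\log K)$. Hence

$$\rho=O(I^2\log^2I)=O((\log\log K)^2).$$

The final family is a $(K,\rho)$-packing. ∎
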